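\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\LTw}{\textup{LT}^{w}_{n}(k)}
\newcommand{\Loss}{\mathcal R_\delta}
\DeclareMathOperator{\poly}{poly}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}
\title[Training linear threshold neural networks]{Training linear threshold neural networks: enumeration is optimal for general convex losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article studies how much work is needed to train a linear threshold neural network to global optimality under a general convex loss. For $D$ data points in $\R^n$, Khalife, Cheng and Basu solve this problem by enumerating $O(D^{nw_1})$ convex programs, where $w_1$ is the width of the first hidden layer. We show that their exponent cannot be lowered. For every $n\ge2$ and every $w_1$, a randomized algorithm that trains networks with one hidden layer must query the loss function $\Omega(D^{nw_1})$ times. This holds even when the loss is arbitrarily close to the squared loss and only $O(\log D)$ bits of accuracy are requested. The bound is unconditional, and enumeration matches it up to a logarithmic factor. We obtain the same bound for networks with three or more hidden layers whose last hidden layer is narrow, and the bound $\Omega(D^{(n-1)w_1})$ for every architecture. Finally, we construct a convex loss, computable in polynomial time, for which beating these exponents would give an exponential improvement over exhaustive search for circuit satisfiability.
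\end{abstract}

\section{Introduction}

Algorithms that train a neural network to global optimality tend to follow one plan. They list all the ways in which the first hidden layer can split the data, and they solve convex programs for each item on the list. Arora, Basu, Mianjy and Mukherjee~\cite{ABMM} did this for ReLU networks with one hidden layer. Khalife, Cheng and Basu~\cite[Theorem 3]{KCB} did it for linear threshold networks of any architecture and for any convex loss. With $D$ data points in $\R^n$ and a fixed architecture that has $w_1$ neurons in its first hidden layer, their algorithm reaches accuracy $\epsilon$ in time $D^{nw_1}\poly(D,\log(1/\epsilon))$. One would like to know whether convexity allows most of the list to be skipped.

Known hardness results treat $n$ and $w_1$ separately. Training one threshold neuron is NP-hard when $n$ is part of the input~\cite{KCB}. Froese and Hertrich~\cite{FH} proved W[1]-hardness with respect to $n$, and NP-hardness for $n=2$ when the width is part of the input. Quantitative bounds for related problems rest on the Exponential Time Hypothesis (ETH). It excludes the exponent $o(n)$ for training one ReLU~\cite{FHN}, and the exponent $o(w_1/\log w_1)$ for separating two planar point sets by $w_1$ lines~\cite{BGL}. These results do not reach the product $nw_1$. Moreover, refutations of ETH were announced in October 2026; see~\cite{MIT}.

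In this paper we show that $nw_1$ is exactly the right exponent for general convex losses, without any complexity assumption. An algorithm that works for an arbitrary convex loss learns about the loss by evaluating it, and we count these evaluations, in the manner of Nemirovski and Yudin~\cite{NY}. For one hidden layer, and for a large family of deep architectures, the number of evaluations must be proportional to the length of the whole list. This is true in each dimension $n\geq 2$. We then remove the oracle and obtain the same exponent for an explicit loss, assuming that circuit satisfiability needs essentially exhaustive search. To our knowledge, no earlier lower bound for training threshold networks attains the exponent $nw_1$ in either setting.

The heart of the proof is an example. We construct a data set and a strongly convex loss for which there are $\Omega(D^{nw_1})$ globally optimal networks, all predicting different values at one and the same data point. A tiny dent in the loss then makes one of these networks better than the others, and an algorithm has to find the dent. Hiding a small bump is the classical argument for lower bounds in nonconvex optimization~\cite{NY}. The difficulty here is that we control only a convex function of one variable. The dent must be very shallow, so the networks must be tied to very high precision, although they put different data points in the cells that share output weights. Producing these ties is the main work.

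\section{Formal statement of results}

\subsection{Definitions and notations}

We use the network model of~\cite[Definition 5]{KCB}, and write $[m]=\{1,\dots,m\}$.

\begin{definition}[Linear threshold networks]
Let $\sigma(a)=\one_{\{a>0\}}$, applied coordinatewise. For $w=(w_1,\dots,w_k)$, the class $\LTw$ consists of the functions
$$f=W_{k+1}\circ\sigma\circ W_k\circ\cdots\circ\sigma\circ W_1,$$
where each $W_i:\R^{w_{i-1}}\to\R^{w_i}$ is affine, $w_0=n$ and $w_{k+1}=1$.
\end{definition}

We only need losses that depend on the residual. Given data $(x_i,y_i)\in\R^n\times\R$, in which an input $x_i$ may occur several times, the \emph{empirical risk minimization (ERM)} problem is
\begin{equation}\label{eq:erm}
\min_{f\in\LTw}\ \frac1D\sum_{i=1}^D\rho\bigl(f(x_i)-y_i\bigr).
\end{equation}
A network is \emph{$\epsilon$-optimal} if its risk exceeds the minimum by at most $\epsilon$.

\begin{definition}[Nearly quadratic losses]
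For $0<\delta\le1$, let $\Loss$ be the set of $C^2$ functions $\rho:\R\to\R$ with $\rho(0)=\rho'(0)=0$ and $|\rho''-2|\le\delta$.
\end{definition}

\begin{definition}[Queries]
A \emph{query} is a real number $a$. The answer is the germ of $\rho$ at each of the $D$ points $a-y_1,\dots,a-y_D$. In particular, it contains the values and derivatives of $\rho$ at all these points. A query algorithm knows the data and $\epsilon$, may use randomness and unlimited computation, and chooses its queries adaptively.
\end{definition}

A lower bound for these queries also applies to ordinary evaluations of $\rho$ and its derivatives. Throughout, $n$, $w$ and $\delta$ are fixed, and implied constants may depend on them.

\subsection{Our contributions}

\subsubsection{The query complexity of training}

Define
$$
E=E(n,w)=\begin{cases}
nw_1 & \text{if } k=1,\\
nw_1 & \text{if } k\ge3 \text{ and } w_i\ge w_k+2 \text{ for all } i<k,\\
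(n-1)w_1 & \text{for all other architectures.}
\end{cases}
$$

\begin{theorem}\label{th:query}
Let $n\ge2$, let $w$ be any architecture, and let $0<\delta\le1$. For infinitely many $D$ there are $D$ data points and an accuracy $\epsilon>0$, all given by rational numbers of $O(\log D)$ bits, with the following property. Any query algorithm that, for every $\rho\in\Loss$, returns an $\epsilon$-optimal network with probability at least $2/3$ makes $\Omega(D^{E})$ queries in the worst case.
\end{theorem}

Counting the queries made by the enumeration of~\cite{KCB} gives the complementary bound.

\begin{proposition}\label{prop:upper}
For every architecture and every $\rho\in\Loss$, an $\epsilon$-optimal network can be found deterministically with $O\bigl(D^{nw_1}\log(2+\max_i y_i^2/\epsilon)\bigr)$ queries.
\end{proposition}

Hence, in the first two cases of the definition of $E$, the query complexity for inputs with $O(\log D)$-bit numbers lies between $\Omega(D^{nw_1})$ and $O(D^{nw_1}\log D)$. For every other architecture, at most a $1/n$ fraction of the exponent can be saved.

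\subsubsection{A fixed loss function}

The obstruction persists, conditionally, when the algorithm is designed for one known loss.

\begin{theorem}\label{th:fixed}
Let $n,w,\delta$ be as in Theorem~\ref{th:query}, with $E\ge2$. There is a loss $\rho\in\Loss$, whose value and derivative at a rational point are computable exactly in polynomial time, with the following property. Suppose that, for some $0<\alpha\le1$, an $\epsilon$-optimal network with rational parameters can always be found in time $D^{E-\alpha}\poly(L)$, where $L$ bounds the bit length of $\epsilon$ and of each number in the data. Then satisfiability of Boolean circuits $C$ with $\nu$ inputs can be decided in time $2^{(1-\alpha/E)\nu}\poly(|C|)$.
\end{theorem}

The conclusion would in particular refute the hypothesis of Cygan et al.~\cite{Cygan} on CNF formulas of unbounded width. That hypothesis remains open after the refutations of ETH, which concern bounded width~\cite[Section 1.2]{MIT}.

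\medskip
Section~\ref{sec:prelim} prepares the tools for the example. Section~\ref{sec:main} constructs it and proves Theorem~\ref{th:query} and Proposition~\ref{prop:upper}. Section~\ref{sec:fixed} proves Theorem~\ref{th:fixed}, and Section~\ref{sec:disc} discusses the scope of the results.

\section{Preliminary results}\label{sec:prelim}

We write $m=w_1$ and $K=nm$. The integer $N$ will be proportional to the size of the data, and is assumed large compared with all constants. Fix a $C^2$ function $\chi:\R\to[0,1]$ that equals $1$ on $[-\frac18,\frac18]$ and vanishes outside $[-\frac14,\frac14]$. We take it piecewise polynomial, with rational coefficients and breakpoints.

\subsection{A separate loss at each point}

It is convenient to perturb the squared loss differently at different points.

\begin{definition}
A \emph{site} is a triple $(x,y,g)$ consisting of a point $x\in\Q^n$, a \emph{label} $y\in\Q$, and a \emph{perturbation} $g$. The perturbation is a $C^2$ function that vanishes outside $[-2,2]$ and satisfies $|g''|\le\delta/2$; in particular $|g|\le1$. The \emph{cost} of a network $f$ on a list of $S$ sites is
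$$\Phi(f)=\sum_{s=1}^S\Bigl[\bigl(f(x_s)-y_s\bigr)^2+g_s\bigl(f(x_s)\bigr)\Bigr].$$
\end{definition}

The next lemma stores all the perturbations in one loss, far from one another.

\begin{lemma}\label{lem:pack}
Consider $S$ sites with $|y_s|\le Y$, where $S$ is large in terms of $Y$, and distinct integers $e_1,\dots,e_S\ge S$. Form the $D=2S$ data points $(x_s,y_s\pm e_s^2)$ and the loss
\begin{equation}\label{eq:rho}
\rho(a)=a^2+2\sum_s g_s(a+y_s-e_s^2).
\end{equation}
Then $\rho\in\Loss$. For $0\le\gamma\le1$, a network is $(\gamma/S)$-optimal if and only if its cost is within $\gamma$ of $\inf\Phi$. Both statements remain true if further terms of the same form are added to~\eqref{eq:rho}, with labels bounded by $Y$ and with other, pairwise distinct, integers $e\ge Y+3$.
\end{lemma}

\begin{proof}
The term with integer $e$ is supported within distance $Y+2$ of $e^2$. These intervals are disjoint and consist of positive numbers. Thus $\rho\in\Loss$ and $|\rho(a)-a^2|\le2$.

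If $|a|\le S$, then $a-y_s+e_s^2$ lies in none of the intervals except possibly the one around $e_s^2$, and $a-y_s-e_s^2$ is negative. Hence
$$\rho(a-y_s+e_s^2)+\rho(a-y_s-e_s^2)=2\bigl[(a-y_s)^2+g_s(a)+e_s^4\bigr].$$
Let $\widetilde\Phi(f)$ be $S$ times the risk of $f$, minus $\sum_se_s^4$. We have shown that $\widetilde\Phi(f)=\Phi(f)$ whenever all $|f(x_s)|\le S$. For any other network, both quantities are at least $(S-Y)^2-2S$. This exceeds the cost of the zero network, which is at most $(Y^2+1)S$, by more than $1$. The claim follows.
\end{proof}

\subsection{Splitting one minimizer into many}

Suppose that a parabola receives $K$ perturbations, each selected by an integer $t_\kappa$. We want the location of the minimum to record all $K$ integers while the minimum value stays at zero.

\begin{lemma}\label{lem:split}
Let $A_T(a-a_T)^2$ be finitely many parabolas, indexed by $T$, with $1\le A_T=O(N)$. Assume that the vertices $a_T$ lie in $[-\frac54,-\frac34]$ and are pairwise at least $N^{-2}$ apart. Put $\beta_\kappa=N^{-2-4\kappa}$ and $\beta=\beta_K$. There are perturbations $g_{\kappa,r}$, for $\kappa\in[K]$ and $r\in[N]$, supported in $[-\frac32,-\frac12]$, such that the function
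$$G(t,a)=\sum_{\kappa=1}^K\sum_{r=1}^{t_\kappa}g_{\kappa,r}(a),\qquad t\in\{0,\dots,N\}^K,$$
satisfies
\begin{equation}\label{eq:split}
A_T(a-a_T)^2+G(t,a)\ge0\qquad\text{for all }T,\ t,\ a.
\end{equation}
Equality holds at $a_{T,t}=a_T+\sum_{\kappa=1}^K\beta_\kappa t_\kappa$. The numbers $a_{T,t}$ are pairwise at least $\beta$ apart.
\end{lemma}

\begin{proof}
Call $b=a_T+\beta_1t_1+\dots+\beta_\kappa t_\kappa$ a \emph{node of level $\kappa$}, and set $A_b=A_T$. Nodes of level $\kappa$ with different indices are at least $\beta_\kappa$ apart. This holds for $\kappa=0$ by assumption, and follows by induction from $\beta_{\kappa-1}-N\beta_\kappa\ge\beta_\kappa$. For $0\le r\le N$ define
$$G_\kappa(r,a)=\sum_{b\text{ of level }\kappa-1}A_b\bigl[(a-b-\beta_\kappa r)^2-(a-b)^2\bigr]\,\chi\Bigl(\frac{a-b}{\beta_{\kappa-1}}\Bigr).$$
The summands have disjoint supports. The bracket is affine in $a$. Its slope has absolute value at most $2N\beta_\kappa$, and on the support its absolute value is at most $N\beta_\kappa\beta_{\kappa-1}$. Therefore
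$$\partial_a^2G_\kappa(r,a)=O(N^2\beta_\kappa/\beta_{\kappa-1})=O(N^{-2}).$$
So $g_{\kappa,r}=G_\kappa(r,\cdot)-G_\kappa(r-1,\cdot)$ is a valid perturbation. As $G_\kappa(0,\cdot)=0$, we have $G(t,a)=\sum_\kappa G_\kappa(t_\kappa,a)$, and the left side of~\eqref{eq:split} is convex in $a$.

Fix $T$ and $t$, and let $b_0=a_T,b_1,\dots,b_K=a_{T,t}$ be the corresponding nodes. For $a$ near $b_K$ and every $\kappa$, we have $|a-b_{\kappa-1}|<\beta_{\kappa-1}/8$. There the left side of~\eqref{eq:split} equals
$$A_T(a-b_0)^2+\sum_{\kappa=1}^KA_T\bigl[(a-b_\kappa)^2-(a-b_{\kappa-1})^2\bigr]=A_T(a-b_K)^2.$$
Thus $b_K$ is a local minimizer with value zero. By convexity it is a global minimizer.
\end{proof}

\subsection{Confining the first hidden layer}

We keep each neuron close to a prescribed hyperplane by making it separate close pairs of points. This device is standard; compare the long alleys of~\cite{BGL}. The remaining freedom of each neuron is then measured by $n$ integers.

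Write points as $x=(u,z)\in\R^{n-1}\times\R$, and put
$$h_j(u,z)=z+2ju_1-j^2\quad(j\in[m]),\qquad P(x)=\{j:h_j(x)>0\}.$$
The point $d_l=(0,l^2+1)$, for $l\in[m]$, has $P(d_l)=[l]$ and $|h_j(d_l)|\ge1$ for all $j$. Let $\pi_j(u,\theta)$ be the point over $u$ at which $h_j=\theta$. At this point,
\begin{equation}\label{eq:other}
h_{j'}=\theta+(j'-j)(2u_1-j-j').
\end{equation}

For each $j\in[m]$ we fix two groups of points in $\Q^{n-1}$, called \emph{stations}. They do not depend on $N$, and all satisfy $2u_1\notin\Z$.
\begin{itemize}
\item There are $(n-1)m+1$ \emph{guard stations} with $|u_1-j|<\frac12$, any $n$ of which are affinely independent.
\item There are affinely independent \emph{probe stations} $u^{j,1},\dots,u^{j,n}$. Their centroid $u^{j,0}$ is one more probe station. We specify their position later.
\end{itemize}
By~\eqref{eq:other}, there is a rational $\tau\in(0,1)$ with the following property. For each station $u$ of $j$, and each $j'\ne j$, the function $h_{j'}$ has constant sign and absolute value at least $\tau$ on the segment $\pi_j(u,[-\tau,\tau])$. If $|u_1-j|<\frac12$, all these signs are negative.

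For a small rational constant $\eta\in(0,\tau)$, the \emph{guard pairs} of $j$ are the pairs $\pi_j(u,\pm\eta)$ at its guard stations. The \emph{probes} of $j$ are the sequences of points
$$\pi_j\Bigl(u^{j,i},\ \tau\Bigl(\frac{2r}{N}-1\Bigr)\Bigr),\ \ r\in[N],\qquad\text{and}\qquad\pi_j\Bigl(u^{j,0},\ \tau\Bigl(\frac{2r}{nN}-1\Bigr)\Bigr),\ \ r\in[nN].$$
The former, for $i\in[n]$, are \emph{outer} probes, and the latter is the \emph{middle} probe. There are $2KN$ probe points in total. The \emph{ends} of a probe are the points $\pi_j(u^{j,i},\pm\tau)$. The guard points and the ends of all probes are called \emph{anchors}.

\begin{lemma}\label{lem:geom}
If the constants $\eta$ and $c_0>0$ are small enough, the following hold.
\begin{enumerate}
\item[(a)] Suppose that a network takes different values at the two points of every guard pair. Then its first-layer hyperplanes are not vertical, so each neuron divides $\R^n$ into a lower and an upper halfspace, one open and one closed. Define the \emph{pattern} of a point as the set of neurons that have it in their upper halfspace. The neurons can be numbered so that:
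\begin{itemize}
\item each anchor and each point $d_l$ has pattern $P(x)$;
\item each probe point has the pattern of one of the ends of its probe;
\item if $t_{j,i}$ is the number of points of probe $(j,i)$ in the lower halfspace of neuron $j$, then
\begin{equation}\label{eq:read}
t_{j,0}\ge t_{j,1}+\dots+t_{j,n}.
\end{equation}
\end{itemize}
\item[(b)] Any integers $t_{j,i}$, for $j\in[m]$ and $i\in[n]$, with $|t_{j,i}-N/2|\le c_0N$ are realized by a first layer that has the properties in \textup{(a)}, with equality in~\eqref{eq:read}.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Every guard pair is separated by some first-layer neuron. For each $j$, one of the $m$ neurons therefore separates $n$ guard pairs of $j$. Its hyperplane has the form $h_j(u,z)=\zeta(u)$, with $\zeta$ affine and $|\zeta|\le\eta$ at $n$ affinely independent guard stations. For small $\eta$, it follows that $|\zeta|<\tau$ at all stations and at $u=0$.

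This neuron is then constant on each segment belonging to an index $j'\ne j$, so it separates no guard pair of $j'$. The neurons found for different $j$ are thus distinct, and they exhaust the layer. Number them accordingly. Only neuron $j$ can separate the guard pairs of $j$, so it separates all of them. Together with $|\zeta|<\tau$, this gives the two statements on patterns.

For $i\in[n]$, the point with index $r=t_{j,i}$ on probe $(j,i)$ is in the lower halfspace of neuron $j$, where $r=0$ denotes the lower end. The average of these $n$ points is the point with index $\sum_{i\geq1}t_{j,i}$ on the middle probe. A halfspace is convex, so~\eqref{eq:read} follows.

(b) Let $\zeta_j$ be the affine function with $\zeta_j(u^{j,i})=\tau(2t_{j,i}/N-1)$ for $i\in[n]$, and use the neuron $\sigma(h_j-\zeta_j)$. For small $c_0$ we have $|\zeta_j|<\eta$ at the guard stations, so the argument in (a) applies. The hyperplane passes through the point of index $t_{j,i}$ on each outer probe, and through their average. These points lie in the lower halfspace, which gives the required counts.
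\end{proof}

We number the $K$ outer probes by $\kappa\in[K]$, and write $t=(t_\kappa)$ for their counts.

\section{Main proofs}\label{sec:main}

The following proposition is the example announced in the introduction. Recall that $\beta=N^{-2-4K}$.

\begin{proposition}\label{prop:ties}
There are rational constants $c,Y>0$ such that the following holds for all large $N$, with $M=\lfloor cN\rfloor$. There is a list of $\Theta(N)$ sites, with $|y_s|\le Y$, $g_1=0$, and coordinates and labels of $O(\log N)$ bits. There are also numbers
$$b(\xi)\in[-\tfrac32,-\tfrac12],\qquad \xi\in\{0,\dots,M-1\}^E,$$
pairwise at least $\beta$ apart, such that each $b(\xi)$ equals $f(x_1)$ for some network $f\in\LTw$ of minimum cost.
\end{proposition}

\noindent\textbf{Proof of Proposition~\ref{prop:ties}}

\medskip
We give one construction for each case in the definition of $E$. They share the following plan. Let $A=\Lambda N$, where $\Lambda$ is a large integer constant, chosen after the geometric constants. To \emph{load} a set of points with a number of sites is to distribute that many sites, with a common label and perturbation, as evenly as possible over the set. A perturbation is zero unless we specify it. The first site is always a loaded site with label $-1$ at an anchor with $P(x)=\emptyset$.

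In each construction, the number of loaded points is a constant independent of $\Lambda$. Every load has at least $A/2$ sites and a nonnegative perturbation. There are at most $2KN$ other sites, each contributing at least $-1$ to the cost. Consequently,
\begin{equation}\label{eq:close}
\Phi(f)\le4KN\quad\Longrightarrow\quad|f(x)-y|\le C\Lambda^{-1/2}\ \text{ at every loaded site }(x,y,g),
\end{equation}
where $C$ does not depend on $\Lambda$ or $N$. The two points of each guard pair are loaded with labels close to $-1$ and $1$, so Lemma~\ref{lem:geom}(a) applies to every network of cost at most $4KN$.

It then suffices to find $\Phi_0\le4KN$, to prove $\Phi(f)\ge\Phi_0$ for networks of cost at most $4KN$, and to exhibit enough networks of cost exactly $\Phi_0$.

\begin{proof}[Construction for an arbitrary architecture]
Here we give up one parameter per neuron, in order to fix the number of sites on each side of it.

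Choose all probe stations of $j$ with $|u_1-j|<\frac12$. Put $T^*=n\lfloor N/2\rfloor$, and call the point of index $T^*+1$ on the middle probe of $j$ the \emph{cap} of $j$. Apply Lemma~\ref{lem:split} to the single parabola $(A+mT^*)(a+1)^2$, and write $a_t$ for the resulting minimizers. The sites are as follows.
\begin{itemize}
\item Load the anchors with $P(x)=\emptyset$ with $A$ sites of label $-1$.
\item For each $j$, load the anchors with $P(x)=\{j\}$, together with the cap of $j$, with $A$ sites of label $1$.
\item At point $r$ of outer probe $\kappa$, put one site with label $-1$ and perturbation $g_{\kappa,r}$.
\end{itemize}

Let $\Phi(f)\le4KN$. Denote by $v_0$ and $v_j$ the values of $f$ on the patterns $\emptyset$ and $\{j\}$. By~\eqref{eq:close}, $v_0$ is close to $-1$, while $v_j$ and the value at each cap are close to $1$. So the cap of $j$ lies in the upper halfspace of neuron $j$, and~\eqref{eq:read} gives $T_j:=\sum_{i\ge1}t_{j,i}\le T^*$. The perturbations vanish at $v_j$, hence
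$$\Phi(f)=A(v_0+1)^2+G(t,v_0)+\sum_j\Bigl[A(v_j-1)^2+T_j(v_0+1)^2+(nN-T_j)(v_j+1)^2\Bigr].$$
Since $(v_0+1)^2\le(v_j+1)^2$, replacing $T_j$ by $T^*$ does not increase this expression. With $\psi(v)=A(v-1)^2+(nN-T^*)(v+1)^2$, inequality~\eqref{eq:split} gives
$$\Phi(f)\ge(A+mT^*)(v_0+1)^2+G(t,v_0)+\sum_j\psi(v_j)\ge m\min\psi=:\Phi_0.$$
Note that $\Phi_0\le m\psi(1)\le4KN$.

For equality, take a first layer from Lemma~\ref{lem:geom}(b) with all $T_j=T^*$. Set $v_0=a_t$, and set every $v_j$ equal to the minimizer of $\psi$, which is positive. Any architecture realizes these values. For $k=1$ this is immediate. For $k\ge2$, one second-layer neuron computes the OR of the first layer, and later layers copy it. For each $j$, the first $n-1$ counts can vary independently over intervals of $\Omega(N)$ integers around $N/2$, the last count being determined. This gives the exponent $(n-1)m$.
\end{proof}

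\begin{proof}[Construction for one hidden layer]
We now let all $K$ counts vary. The neurons then interact through the value $v_0$ that they share. We cancel this interaction by loading the point $d_m$, where the value of a network with one hidden layer is determined by $v_0,\dots,v_m$.

Again choose all probe stations of $j$ with $|u_1-j|<\frac12$. Let $H=2nN$ be the number of probe points per neuron, and put
$$\varphi(T)=\frac{T^2}{A+T},\qquad \omega(a)=a^2\chi\Bigl(\frac{a-1}4\Bigr).$$
The function $\varphi$ is increasing on $[0,H]$, with $\varphi'\le4n/\Lambda$. The function $\omega$ is nonnegative, vanishes outside $[0,2]$, and equals $a^2$ on $[\frac12,\frac32]$. Apply Lemma~\ref{lem:split} with
$$A_T=\frac{(2mA+T)^2}{(m+1)A+T},\qquad a_T=-\frac{2mA}{2mA+T},\qquad T\in\{0,\dots,mH\}.$$
Its hypotheses hold: $A_T=\Theta(N)$, and the vertices are $\Omega(1/N)$ apart and close to $-1$. The sites are as follows.
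\begin{itemize}
\item Load the anchors with $P(x)=\emptyset$ with $(3m-1)A$ sites of label $-1$.
\item For each $j$, load the anchors with $P(x)=\{j\}$ with $A-H$ sites of label $\frac A{A-H}$ and perturbation $\frac{\varphi(H)}{A-H}\,\omega$.
\item Load $d_m$ with $A$ sites of label $2m-1$.
\item At point $r$ of outer probe $\kappa$, put one site with label $0$ and perturbation $g_{\kappa,r}$.
\item At point $r$ of each middle probe, put one site with label $0$ and perturbation $-\bigl(\varphi(2r)-\varphi(2r-2)\bigr)\omega$.
\end{itemize}
The coefficients of $\omega$ tend to zero as $\Lambda$ grows, uniformly in $N$, so these are valid perturbations.

Let $\Phi(f)\le4KN$, and define $v_0,v_j$ as before. By~\eqref{eq:close}, $v_0<0$ and $v_j\in[\frac12,\frac32]$. The output is an affine function of the first layer, so
$$v_*:=f(d_m)=v_0+\sum_{j=1}^m(v_j-v_0).$$
Let $T_j=t_{j,0}+t_{j,1}+\dots+t_{j,n}$ and $T=\sum_jT_j$. The multiples of $\omega$ belonging to neuron $j$ add up to $\varphi(2t_{j,0})v_j^2$. By~\eqref{eq:read} we have $T_j\le2t_{j,0}$, so this is at least $\varphi(T_j)v_j^2$. Also,
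$$(A-H)\Bigl(v_j-\frac A{A-H}\Bigr)^2+Hv_j^2=A(v_j-1)^2+\frac{AH}{A-H}.$$
With $\Phi_0=mAH/(A-H)\le4KN$, we obtain
\begin{equation}\label{eq:cost}
\begin{split}
\Phi(f)-\Phi_0\ \ge\ &A\Bigl[(3m-1)(v_0+1)^2+\sum_j(v_j-1)^2+(v_*-2m+1)^2\Bigr]\\
&+\sum_j\Bigl[T_j(v_0^2-v_j^2)+\varphi(T_j)v_j^2\Bigr]+G(t,v_0).
\end{split}
\end{equation}
Equality holds here if it holds in~\eqref{eq:read} for all $j$.

Two identities turn the quadratic part into a sum of squares. First, for $z_0=v_0+1$, $z_j=v_j-1$ and $Z=\sum_{j\ge1}z_j$, the first bracket in~\eqref{eq:cost} is
$$(3m-1)z_0^2+\sum_{j\geq 1}z_j^2+\bigl(Z-(m-1)z_0\bigr)^2=\sum_{j\geq1}(z_0+z_j)^2+(Z-mz_0)^2,$$
where $z_0+z_j=v_0+v_j$. Second,
$$A(v_0+v_j)^2+T_j(v_0^2-v_j^2)+\varphi(T_j)v_j^2=\frac{\bigl((A+T_j)v_0+Av_j\bigr)^2}{A+T_j}.$$
Set $R_0=A(mz_0-Z)=A\bigl(mv_0+2m-\sum_{j\geq1}v_j\bigr)$ and $R_j=(A+T_j)v_0+Av_j$. Then
\begin{equation}\label{eq:sumR}
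R_0+R_1+\dots+R_m=(2mA+T)(v_0-a_T).
\end{equation}
The Cauchy--Schwarz inequality and~\eqref{eq:split} now give
$$\Phi(f)-\Phi_0\ \ge\ \frac{R_0^2}A+\sum_{j=1}^m\frac{R_j^2}{A+T_j}+G(t,v_0)\ \ge\ A_T(v_0-a_T)^2+G(t,v_0)\ \ge\ 0.$$

For equality, take any first layer from Lemma~\ref{lem:geom}(b), and choose the $m+1$ output parameters so that
$$v_0=a_{T,t},\qquad v_j=\Bigl(1+\frac{T_j}A\Bigr)(\lambda-v_0),\qquad\text{where }\lambda=\frac{(2mA+T)(v_0-a_T)}{(m+1)A+T}.$$
Here $\lambda=O(N^{-5})$, so $v_0<0$ and $v_j\in[\frac12,\frac32]$, and the computation above applies. We have $R_j=(A+T_j)\lambda$, and then $R_0=A\lambda$ by~\eqref{eq:sumR}. All three inequalities are therefore equalities. The $K$ counts vary independently over intervals of $\Omega(N)$ integers, which gives the exponent $nm$.
\end{proof}

\begin{proof}[Construction for deep networks with a narrow last layer]
Suppose that $k\ge3$ and $w_i\ge q:=w_k+2$ for all $i<k$. In particular $m\ge q\ge3$. We force the network to take only two values on the probes. When a neuron moves, the sites that one value gains on the middle probe will be offset by those it loses on the outer probes.

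For each $j$, the numbers $(j+j')/2$ with $j'\ne j$ cut the $u_1$-axis into $m$ intervals. Choose three consecutive intervals, one of which contains $j$. Place $u^{j,1}$ just to the left of the middle interval and $u^{j,2},\dots,u^{j,n}$ just to its right. The centroid then lies over the middle interval. By~\eqref{eq:other}, the number of positive $h_{j'}$ with $j'\ne j$ on a probe of $j$ is at most $2$. Its parity on the middle probe differs from its parity on the outer probes.

Call an anchor \emph{negative} if $|P(x)|$ is even and \emph{positive} otherwise. Every probe has one end of each sign. Let $\varepsilon_j=\pm1$ be the sign of the upper end of the middle probe of $j$. The upper ends of its outer probes have sign $-\varepsilon_j$. Define
$$\psi_\pm(v)=A(v\mp1)^2+nN\sum_{j=1}^m(v-\varepsilon_j)^2,\qquad\Phi_0=\min\psi_-+\min\psi_+.$$
Then $\Phi_0\le\psi_-(-1)+\psi_+(1)=4KN$. Apply Lemma~\ref{lem:split} to the single parabola $\psi_--\min\psi_-$, whose vertex is close to $-1$, and write $a_t$ for the resulting minimizers.

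Let $X$ consist of the anchors and the $w_k-1$ points $d_4,\dots,d_q$. Only finitely many subspaces of $\R^X$ are spanned by $0/1$ vectors. Hence there is an integer $B\geq1$ such that the orthogonal complement of each of them is spanned by integer vectors of $\ell_1$-norm at most $B$. We choose $\Lambda$ after $B$. The sites are as follows.
\begin{itemize}
\item Load the negative anchors with $A$ sites of label $-1$, and the positive anchors with $A$ sites of label $1$.
\item For $4\le l\le q$, load $d_l$ with $A$ sites of label $(B+1)^l$.
\item At every probe point of $j$, put one site of label $\varepsilon_j$. On outer probe $\kappa$, the $r$-th site counted from the negative end has perturbation $g_{\kappa,r}$.
\end{itemize}

Let $\Phi(f)\le4KN$. Let $V\subseteq\R^X$ be spanned by the constant vector and the outputs of the last hidden layer, so that $f|_X\in V$ and $\dim V\le w_k+1$. The vector of loaded labels is $y=s+\sum_l(B+1)^l\one_{d_l}$, where $s$ holds the signs of the anchors and is zero at each $d_l$.

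Take an integer vector $\mu\perp V$ with $\|\mu\|_1\le B$. By~\eqref{eq:close}, the integer $\langle\mu,y\rangle=\langle\mu,y-f|_X\rangle$ has absolute value less than $1$, so it is zero. If $l$ were the largest index with $\mu(d_l)\ne0$, we would have $|\langle\mu,y\rangle|\ge(B+1)^l-B(B+1)^{l-1}>0$. Thus $\mu$ is orthogonal to each $\one_{d_l}$, and hence to $s$. It follows that $V$ contains the $w_k+1$ independent vectors $\one,s,\one_{d_4},\dots,\one_{d_q}$, and equals their span. So $f$ has one value $v_-$ on the negative anchors and one value $v_+$ on the positive anchors.

These two values are close to $-1$ and $1$. Among the $2nN$ probe sites of $j$, the number that receive the value farther from their label $\varepsilon_j$ is
$$t_{j,0}+\sum_{i=1}^n(N-t_{j,i})\ge nN,$$
by~\eqref{eq:read}. Let $t'_\kappa\in\{t_\kappa,N-t_\kappa\}$ count the sites of outer probe $\kappa$ that receive $v_-$. Then
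$$\Phi(f)\ge\psi_-(v_-)+G(t',v_-)+\psi_+(v_+)\ge\Phi_0.$$

Equality holds for any first layer from Lemma~\ref{lem:geom}(b), provided that $v_-=a_{t'}$, that $v_+$ minimizes $\psi_+$, and that $f$ fits the labels at the points $d_l$. To realize these values, let $p$ be the sum of the first-layer outputs. The second layer computes $\one_{\{p\ge l\}}$ for $l\in[q]$. The third layer computes $\one_{\{p\in\{1,3\}\}}$ and $\one_{\{p\ge l\}}$ for $4\le l\le q$. These $w_k$ Boolean functions are linear combinations of the second layer, so each needs one neuron. Later layers copy them. An affine combination of them takes any prescribed values on the classes $p\in\{0,2\}$, $p\in\{1,3\}$, $p=4,\dots,p=q$. All $K$ counts vary independently, which gives the exponent $nm$.
\end{proof}

\noindent\textbf{Proofs of Theorem~\ref{th:query} and Proposition~\ref{prop:upper}}

\begin{proof}[Proof of Theorem~\ref{th:query}]
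Take the $S=\Theta(N)$ sites of Proposition~\ref{prop:ties}, with minimum cost $\Phi_0$. Lemma~\ref{lem:pack}, with $e_s=S+s$, gives $D=2S$ data points and a loss $\rho_0$. For each $\xi$, let $\rho_\xi$ be the loss obtained when $g_1=0$ is replaced by the \emph{dent}
\begin{equation}\label{eq:dent}
g^\xi(a)=-\beta^3\chi\Bigl(\frac{a-b(\xi)}\beta\Bigr).
\end{equation}
The second derivative of the dent is $O(\beta)$, so $\rho_\xi\in\Loss$. The dents have disjoint closed supports, and the data do not depend on $\xi$.

The dent lowers the minimum cost to $\Phi_0-\beta^3$. A network with $|f(x_1)-b(\xi)|\ge\beta/4$ still has cost at least $\Phi_0$. Put $\epsilon=\beta^3/(2S)$. By Lemma~\ref{lem:pack}, every $\epsilon$-optimal network for $\rho_\xi$ satisfies $|f(x_1)-b(\xi)|<\beta/4$. So no network is $\epsilon$-optimal for two different $\xi$.

The differences $\rho_\xi-\rho_0$ have disjoint supports inside one interval of length $2$. The $D$ labels $y_s\pm e_s^2$ are pairwise more than $2$ apart. Hence each query distinguishes at most one $\rho_\xi$ from $\rho_0$.

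Consider an algorithm that makes at most $Q$ queries. Fix its random choices and run it on $\rho_0$. For all but $Q$ values of $\xi$, the run on $\rho_\xi$ is identical, and the common output is correct for at most one of these values. Averaging over $\xi$ and the random choices gives $2/3\le(Q+1)/M^E$. Thus $Q=\Omega(D^E)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Algorithm 1 of~\cite{KCB} lists $O(D^{nw_1})$ choices of the hidden layers that cover all their possible outputs on the data. Making this list needs no query. For each choice, the prediction vectors form a linear subspace of $\R^D$. A vector $v$ in it has at most $2^{w_k}$ distinct coordinates, so $2^{w_k}$ queries give the value and gradient of $\sum_i\rho(v_i-y_i)$. The Hessian of this function has eigenvalues in $[1,3]$. Gradient descent within the subspace, started at $0$, therefore reduces the excess risk by a constant factor per step. The initial risk is at most $\frac32\max_iy_i^2$. We run each descent to accuracy $\epsilon$ and keep the best result.
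\end{proof}

\section{A fixed loss function}\label{sec:fixed}

The constructions above are explicit in the following sense. Given $N$, an index $s$ and a rational number $a$, one can compute $x_s$, $y_s$, $g_s(a)$ and $g_s'(a)$ in time polynomial in $\log N$ and the bit length of $a$. Indeed, at most one summand of $G_\kappa(r,a)$ is nonzero. Its node is found by a binary search among the monotone vertices $a_T$, followed by at most $K$ roundings to the nearest integer. The same procedure recovers $\xi$ from any number within $\beta/3$ of $b(\xi)$. We can therefore let a circuit decide which dents are present.

\begin{proof}[Proof of Theorem~\ref{th:fixed}]
By adding unused inputs, we may restrict attention to circuits $C$ whose number of inputs $\nu\le|C|$ is a sufficiently large multiple of $E$. For such a circuit, take the least $N$ with $M\ge2^{\nu/E}$. Identify the assignments of $C$ with the vectors $\xi\in\{0,\dots,2^{\nu/E}-1\}^E$. Take the $S=O(2^{\nu/E})$ sites of Proposition~\ref{prop:ties}, and replace $g_1$ by
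$$\sum_{\xi\,:\,C(\xi)=1}g^\xi,$$
with $g^\xi$ as in~\eqref{eq:dent}. This is a valid perturbation because the supports are disjoint. Evaluating it takes at most one evaluation of $C$. Denote the resulting sites by $(x_{C,s},y_{C,s},g_{C,s})$.

Encode each pair $(C,s)$ by a distinct integer $e_{C,s}\ge S$ of $\poly(|C|)$ bits, using a code that can be written, recognized and decoded in polynomial time. Define one loss for all circuits by
$$\rho(a)=a^2+2\sum_{C,s}g_{C,s}\bigl(a+y_{C,s}-e_{C,s}^2\bigr).$$
Lemma~\ref{lem:pack} shows that $\rho\in\Loss$. For $a\le0$ the sum vanishes. For $a>0$, only the integer nearest to $\sqrt a$ can contribute to it. Thus $\rho(a)$ and $\rho'(a)$ are computable exactly in polynomial time.

Given $C$, we write down the $D=2S$ data points $(x_{C,s},y_{C,s}\pm e_{C,s}^2)$ and put $\epsilon=\beta^3/(2S)$. This takes time $D\poly(|C|)$, and $L=\poly(|C|)$. We run the training algorithm and obtain a network $f$. We then compute $f(x_{C,1})$ to precision $\beta/12$. This needs a constant number of arithmetic operations, and hence time nearly linear in the length of the algorithm's output. Finally, we try to recover $\xi$ from the result, and we accept if we succeed and $C(\xi)=1$.

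An unsatisfiable circuit is never accepted. If $C$ is satisfiable, the minimum cost is $\Phi_0-\beta^3$. As in the proof of Theorem~\ref{th:query}, $f(x_{C,1})$ then lies within $\beta/4$ of $b(\xi)$ for a satisfying assignment $\xi$, and we accept. Since $E-\alpha\ge1$, the total time is $D^{E-\alpha}\poly(|C|)=2^{(1-\alpha/E)\nu}\poly(|C|)$.
\end{proof}

\section{Discussions and open questions}\label{sec:disc}

\subsection{Scope of the lower bounds}

The condition $n\ge2$ is needed. On the line, a network with one hidden layer takes independent values on consecutive groups of data points. There are $O(D^2)$ possible groups, so solving $O(D^2)$ univariate convex problems gives all the information needed about the loss, whatever the width.

Our instances ask for accuracy $\epsilon=D^{-\Theta(nw_1)}$. This is the appropriate regime for the algorithm of~\cite{KCB}, whose running time is polynomial in $\log(1/\epsilon)$. The results do not exclude a better dependence on $D$ at the price of a polynomial dependence on $1/\epsilon$. Bienstock, Mu\~noz and Pokutta~\cite{BMP} obtain a tradeoff of that kind for Lipschitz activations.

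The hard losses are specially constructed, although they are as close to the squared loss as one wishes. We prove no lower bound for the squared loss itself, or for the absolute loss. Theorem~\ref{th:query} does show that an algorithm with exponent below $E$ for the squared loss must use more than its smoothness and strong convexity.

\subsection{Open questions}

For two hidden layers, and for deeper networks with a wide last layer, we only know that the exponent lies between $(n-1)w_1$ and $nw_1$. Both of our tight constructions use a linear relation among the values of the network on different cells, and a very wide second layer removes all such relations. It would be interesting to know whether this additional freedom really makes training easier.

The shortcut linear threshold networks of~\cite{KCB} are trained by the same enumeration. They are affine on each cell, so the probes no longer share a single value, and Lemma~\ref{lem:split} does not apply directly. We do not know whether $nw_1$ is the optimal exponent for them.

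\end{document}
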